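\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[a4paper,margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A short proof of Nie's matrix anti-concentration theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nie's polynomial lower bound on the minimum singular value of an $m\times m$ matrix $M$ with jointly Gaussian entries. The proof counts how often a quadratic form of the inverse matrix takes a given value along the line joining $M$ to an independent copy. It covers all four matrix types and arbitrary means, and yields the stronger estimate
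$$\Prob\left(\sigma_m(M)\le \varepsilon\, m^{-5/2}\min_{x,y}\E|x^*My|\right)\le 1200\,\varepsilon$$
whenever the minimum, taken over admissible unit vectors, is positive. No bound on the norm of $M$ is needed.

As applications, we remove the norm term from Nie's matrix anti-concentration inequality with Gaussian coefficients, and we extend the singular value bound to log-concave matrices. The latter settles the case of uniform coefficients, which Nie left open.
\end{abstract}

\section{Introduction}

Most lower bounds on the minimum singular value of a random matrix use independence between its rows or entries. The main theorem of Nie \cite[Theorem 1.6]{Nie} is an exception, since it allows arbitrary correlations between Gaussian entries. The purpose of this paper is to prove that theorem by elementary means. The whole proof is in Section \ref{sec-main} and uses no result from the literature. The two later sections contain applications. We write $\sigma_1(M)$ and $\sigma_m(M)$ for the largest and smallest singular values of an $m\times m$ matrix $M$, and $\norm{\cdot}$ for the Euclidean norm.

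\subsection{Minimum singular value of a Gaussian matrix}

For independent standard normal entries, Edelman \cite{Edelman} showed that $\sigma_m(M)\le\varepsilon m^{-1/2}$ has probability at most $\varepsilon$. Up to a constant factor, Sankar, Spielman and Teng \cite{SST} obtained the same bound after any deterministic shift. Aizenman, Peled, Schenker, Shamis and Sodin \cite{APSSS} treated shifts of the Gaussian orthogonal and unitary ensembles. Nie replaced these specific covariance structures by a condition on the scalar variables $x^*My$.

\begin{definition}
A \emph{type} $T$ is one of the following: real, complex, real symmetric, self-adjoint. The set $S_{m,T}$ of \emph{admissible pairs} consists of the pairs $(x,y)$ of unit vectors in $\C^m$, where $x$ and $y$ must be real for the two real types, and must be equal for the real symmetric and self-adjoint types.
\end{definition}

\begin{theorem}[{\cite[Theorem 1.6]{Nie}}]\label{thm-nie}
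Let $M$ be an $m\times m$ random matrix of type $T$ whose entries are jointly Gaussian. Let $\alpha\ge0$ and $s>0$ satisfy
$$\inf_{(x,y)\in S_{m,T}}\Prob\left(|x^*My|>\alpha\right)\ge\frac12
\qquad\text{and}\qquad \Prob\left(\sigma_1(M)>s\right)\le\frac18 .$$
Then, for an absolute constant $c$ and all $\varepsilon\ge0$,
$$\Prob\left(\sigma_m(M)\le\frac{\varepsilon^2\alpha^2}{m^3s}\right)\le c\,\varepsilon .$$
\end{theorem}

We use only a first moment consequence of the small-ball condition.

\begin{definition}
For an integrable $m\times m$ random matrix $M$ of type $T$, let
$$\mu_T(M):=\min_{(x,y)\in S_{m,T}}\E|x^*My| .$$
The minimum is attained, by continuity and compactness.
\end{definition}

Our main result implies Theorem \ref{thm-nie} with $c=49$.

\begin{theorem}\label{thm-main}
Let $M$ be an $m\times m$ random matrix of type $T$ whose entries are jointly Gaussian, and suppose that $\mu_T(M)>0$. Then, for all $\varepsilon\ge0$,
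$$\Prob\left(\sigma_m(M)\le\frac{\varepsilon\,\mu_T(M)}{m^{5/2}}\right)\le1200\,\varepsilon .$$
\end{theorem}

The linear dependence on $\varepsilon$ is optimal, as a standard normal multiple of the identity shows. We do not claim that the exponent $5/2$ is optimal.

Let us compare the two proofs. Nie follows the expected logarithms of $\sigma_1\cdots\sigma_m$ and $\sigma_1\cdots\sigma_{m-1}$ along a quadratic curve, evaluated at a heavy-tailed random time. This requires a non-singularity theorem for affine spaces of matrices, an inductive proof that the logarithms are integrable, a monotonicity inequality, and a case analysis showing that one of the two products grows. None of these steps appears here. We follow one scalar, $u^*M^{-1}u$, along the line from $M$ to an independent copy $M'$. It is a rational function of degree at most $m$, so its path on the Riemann sphere has length $O(m)$. On the other hand, the hypothesis forces it to move quickly where $M$ is nearly singular. Such matrices must therefore be rare.

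The ingredients have precedents. Deforming $M$ by an independent copy and using a degree bound are ideas of \cite{Nie}. Kane counted roots along Gaussian rotations to bound noise sensitivity \cite{Kane1}, and to show that a polynomial is rarely much smaller than its derivative \cite[Lemma 9]{Kane2}. Han \cite[Proposition 4.4]{Han} recently used a comparison between a polynomial and its gradient to bound the minimum singular value of linear pencils in random matrices. Our Lemma \ref{lem-line} is a crude form of Spijker's lemma \cite{Spijker} in the spherical version of Wegert and Trefethen \cite{WT}; these authors also applied it to resolvents. Testing the inverse on a Gaussian vector is the device of \cite{SST}. What we add is the observation that the derivative of $u^*M^{-1}u$ is a bilinear form on an admissible pair, together with the choice of the direction $M'-M$. Unlike a rotation, this direction detects the mean of $M$ as well as its covariance.

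\subsection{Sums of random matrices with Gaussian coefficients}

From Theorem \ref{thm-nie}, Nie deduced a matrix anti-concentration inequality \cite[Theorem 1.8]{Nie}. It leads to a bound for sparse Krylov matrices and to a faster version of the linear system solver of Peng and Vempala \cite{PV}. We do not revisit the Krylov bound, which Chen, Epperly, Meyer, Musco and Rao \cite{CEMMR} have simplified and extended for dense Gaussian starting blocks. The inequality itself now takes the following form.

\begin{theorem}\label{thm-sum}
Let $M_0,\ldots,M_n$ be $m\times m$ random matrices of type $T$ and let $g_1,\ldots,g_n$ be real standard normal variables, all mutually independent. Let $\alpha\ge0$ and $0<\beta\le1$ satisfy
\begin{equation}\label{eq-sum}
\inf_{(x,y)\in S_{m,T}}\sum_{i=1}^n\Prob\left(|x^*M_iy|>\alpha\right)\ge n\beta
\qquad\text{and}\qquad n\ge\frac{2200\,m}{\beta}\log\frac2\beta .
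\end{equation}
Then $M:=M_0+n^{-1/2}\sum_{i=1}^ng_iM_i$ satisfies, for all $\varepsilon\ge0$,
$$\Prob\left(\sigma_m(M)\le\frac{\varepsilon\alpha\sqrt\beta}{m^{5/2}}\right)\le3600\,\varepsilon+\exp\left(-\frac{n\beta}{24}\right).$$
\end{theorem}

In \cite{Nie} the threshold is $\varepsilon^2\alpha^2\beta/(m^3s)$, and the right side contains a constant multiple of $\Prob(\sigma_1(M)>s)$. We recover that statement at the end of Section \ref{sec-sum}.

\subsection{Minimum singular value of a log-concave matrix}

Nie \cite[Section 1.3]{Nie} raised the problem of bounding $\sigma_m(M_0+\sum_{i=1}^n\xi_iM_i)$ for deterministic $M_i$ and independent non-Gaussian $\xi_i$, and noted that it was open even for the uniform distribution on $[-1,1]$.

Call a random matrix \emph{log-concave} if it has a log-concave density on some real affine subspace of $\C^{m\times m}$. Such a matrix is integrable. Affine images preserve log-concavity \cite{Prekopa}, so uniform coefficients are included, for every $n$. Strong estimates are known for isotropic log-concave matrices with more structure, such as independent rows \cite{Tikhomirov} or an unconditional law \cite{FLM}. Replacing one lemma in our proof gives a polynomial bound without these assumptions.

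\begin{theorem}\label{thm-lc}
Let $M$ be a log-concave $m\times m$ random matrix of type $T$ with $\mu_T(M)>0$. Then, for all $\varepsilon\ge0$,
$$\Prob\left(\sigma_m(M)\le\frac{\varepsilon\,\mu_T(M)}{m^{7/2}}\right)\le4080\,\varepsilon .$$
\end{theorem}

\section{Proofs of Theorem \ref{thm-nie} and Theorem \ref{thm-main}}\label{sec-main}

We estimate the following quantity from above and from below. It is the spherical speed of $u^*X^{-1}u$ as $X$ moves with velocity $B$.

\begin{definition}
For $u\in\R^m$ and complex $m\times m$ matrices $X$ and $B$, let
$$\Phi_u(X,B):=\frac{|u^*X^{-1}BX^{-1}u|}{1+|u^*X^{-1}u|^2}$$
if $X$ is invertible, and let $\Phi_u(X,B):=0$ otherwise.
\end{definition}

The first lemma bounds the distance travelled along a whole line.

\begin{lemma}\label{lem-line}
For all $u\in\R^m$ and all complex $m\times m$ matrices $A$ and $B$,
$$\int_\R\Phi_u(A+\tau B,B)\,d\tau\le4\pi m .$$
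\end{lemma}

\begin{proof}
We may assume that $q(\tau):=\det(A+\tau B)$ is not identically zero. By Cramer's rule, $f(\tau):=u^*(A+\tau B)^{-1}u$ equals $p(\tau)/q(\tau)$, where $p$ and $q$ have degree at most $m$. Away from the zeros of $q$, the integrand is $|f'|/(1+|f|^2)$.

Let $h$ be the real or the imaginary part of $f=p\bar q/|q|^2$ on $\R$. It is a ratio of real polynomials of degree at most $2m$, so it is constant or takes each value at most $2m$ times. Substituting $a=h(\tau)$ on each interval of monotonicity gives
$$\int_\R\frac{|h'|}{1+|f|^2}\,d\tau\le\int_\R\frac{|h'|}{1+h^2}\,d\tau\le2m\int_\R\frac{da}{1+a^2}=2\pi m .$$
Adding the bounds for the two choices of $h$ proves the lemma.
\end{proof}

A Gaussian matrix is well spread along the line joining it to an independent copy, so its average speed is bounded.

\begin{lemma}\label{lem-gauss}
Let $M$ have jointly Gaussian entries and let $M'$ be an independent copy. Then, for all $u\in\R^m$,
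$$\E\,\Phi_u(M,M'-M)\le8\sqrt\pi\,m^2 .$$
\end{lemma}

\begin{proof}
Write $M=\E M+L(g)$ and $M'=\E M+L(g')$, where $L$ is real linear and $g,g'$ are independent standard Gaussian vectors in $\R^{2m^2}$. The vector $d:=g'-g$ is independent of $g+g'$. Hence, given $d$, the vector $g=\frac12(g+g')-\frac12d$ is Gaussian with covariance $\frac12I$.

Decompose $g=g_\perp+\tau d$ with $g_\perp$ orthogonal to $d$. Given $d$ and $g_\perp$, the scalar $\tau$ is normal with variance $1/(2\norm d^2)$, so its density is at most $\norm d/\sqrt\pi$. Under the same conditioning, $A:=\E M+L(g_\perp)$ and $B:=L(d)=M'-M$ are fixed, and $M=A+\tau B$. By Lemma \ref{lem-line},
$$\E\left(\Phi_u(M,M'-M)\mid d,g_\perp\right)\le\frac{\norm d}{\sqrt\pi}\cdot4\pi m .$$
Finally, $\E\norm d\le(\E\norm d^2)^{1/2}=2m$.
\end{proof}

In the other direction, a small singular value produces a large speed. This step holds for any distribution.

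\begin{lemma}\label{lem-lower}
Let $M$ be an integrable random matrix of type $T$ that is almost surely invertible, and let $M'$ be an independent copy. If $\E\,\Phi_u(M,M'-M)\le K$ for all $u\in\R^m$, then
$$\mu_T(M)\;\Prob\left(\sigma_m(M)\le\frac1{20\sqrt m}\right)\le4K+2 .$$
\end{lemma}

\begin{proof}
Let $z$ be a standard Gaussian vector in $\R^m$, independent of $(M,M')$, and put $u:=z/(2\sqrt m)$. Since $a/(1+a^2)\le\frac12$, we have $\Phi_u(M,M)\le\frac12$. The triangle inequality then gives
\begin{equation}\label{eq-upper}
\E\,\Phi_u(M,M')\le K+\tfrac12 .
\end{equation}

Put $x:=(M^*)^{-1}u$ and $y:=M^{-1}u$. These vectors are real if $M$ is real, and equal if $M=M^*$. After normalization they therefore form an admissible pair. Moreover $u^*M^{-1}u=x^*u=u^*y$, so
$$\E\left(\Phi_u(M,M')\mid M,u\right)
=\frac{\E\left(|x^*M'y|\mid M,u\right)}{1+|x^*u|\,|u^*y|}
\ge\frac{\mu_T(M)\norm x\norm y}{1+\norm u^2\norm x\norm y}.$$
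The right side is at least $\frac12\mu_T(M)$ on the event
$$E:=\left\{\norm u\le1,\ \norm x\ge1,\ \norm y\ge1\right\}.$$
By (\ref{eq-upper}), we obtain $\mu_T(M)\,\Prob(E)\le2K+1$.

It remains to show that $\Prob(E\mid M)\ge\frac12$ whenever $\sigma:=\sigma_m(M)\le1/(20\sqrt m)$. Fix such an $M$, and choose unit vectors $v,w$ with $\norm{Mv}=\norm{M^*w}=\sigma$. Since $u=M^*x=My$, we have $|v^*u|\le\sigma\norm x$ and $|w^*u|\le\sigma\norm y$. Thus $E$ occurs as soon as
$$\norm z^2\le4m,\qquad|v^*z|\ge\tfrac1{10},\qquad|w^*z|\ge\tfrac1{10}.$$
The first condition fails with probability at most $\frac14$, by Markov's inequality. The real or the imaginary part of $v^*z$ is normal with variance at least $\frac12$, so the second fails with probability at most $1/(5\sqrt\pi)<\frac18$. The same holds for the third.
\end{proof}

The theorems follow by rescaling.

\begin{proof}[Proof of Theorem \ref{thm-main}]
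It suffices to show that, for all $t\ge0$,
\begin{equation}\label{eq-goal}
\mu_T(M)\,\Prob\left(\sigma_m(M)\le t\right)\le1200\,m^{5/2}\,t .
\end{equation}
If $t>0$ and $M$ is almost surely invertible, apply Lemmas \ref{lem-gauss} and \ref{lem-lower} to $M/(20\sqrt m\,t)$. Since $32\sqrt\pi\,m^2+2\le60m^2$, this gives (\ref{eq-goal}).

In general, a matrix has finitely many eigenvalues, so by Fubini's theorem $M+\delta I$ is almost surely invertible for almost every $\delta>0$. It is again Gaussian of type $T$, and the shift changes $\mu_T$ and $\sigma_m$ by at most $\delta$. The case already proved yields
$$\left(\mu_T(M)-\delta\right)\Prob\left(\sigma_m(M)\le t\right)\le1200\,m^{5/2}(t+\delta).$$
Letting $\delta\to0$ proves (\ref{eq-goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-nie}]
Let $(x,y)$ attain $\mu_T(M)$. The small-ball condition gives $\mu_T(M)>\alpha/2$; in particular $\mu_T(M)>0$, even when $\alpha=0$. With probability at least $\frac12-\frac18$ we have $\alpha<|x^*My|\le\sigma_1(M)\le s$, so $\alpha<s$. Hence
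$$\frac{\varepsilon^2\alpha^2}{m^3s}\le\frac{2\varepsilon^2\mu_T(M)}{m^{5/2}} .$$
By Theorem \ref{thm-main}, the probability in question is at most $\min\{1,2400\,\varepsilon^2\}\le49\,\varepsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm-sum}}\label{sec-sum}

We follow the reduction in \cite[Section 3]{Nie}. Its main step is a double sampling argument in the manner of Vapnik and Chervonenkis \cite{VC}, which we shorten by using an exponential moment; compare the shifted symmetrization in \cite{ZH}. We need Warren's theorem \cite{Warren}: for $k\ge N$, any $k$ real polynomials of degree at most $D$ in $N$ variables realize at most $(4eDk/N)^N$ sign vectors in $\{-1,1\}^k$.

\begin{lemma}\label{lem-count}
Let $M_1,\ldots,M_n$ be independent and satisfy (\ref{eq-sum}). With probability at least $1-e^{-n\beta/24}$, every $(x,y)\in S_{m,T}$ satisfies $|x^*M_iy|>\alpha$ for at least $n\beta/2$ indices $i$.
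\end{lemma}

\begin{proof}
For $r=(x,y)\in S_{m,T}$, let $\chi_i(r)$ be the indicator of $|x^*M_iy|>\alpha$, and let $Z(r):=\sum_i\chi_i(r)$. Define $\chi_i'$ and $Z'$ likewise from an independent copy $M_1',\ldots,M_n'$, and put
$$W:=\max_r\,(4/3)^{Z'(r)}(2/3)^{Z(r)} .$$
If $Z(r)<n\beta/2$ for some $r$, then Jensen's inequality gives
$$\E(W\mid M_1,\ldots,M_n)\ge(4/3)^{n\beta}(2/3)^{n\beta/2}\ge e^{n\beta/12}.$$
So the conclusion fails with probability at most $e^{-n\beta/12}\,\E W$.

Swap each $M_i$ with $M_i'$ independently with probability $\frac12$. This does not change the law of $W$. Fix the $2n$ matrices and a pair $r$. The average of $(4/3)^{Z'(r)}(2/3)^{Z(r)}$ over the swaps is a product of $n$ factors. The $i$th factor is $1$, $1$ or $\frac89$ according as $\chi_i(r)+\chi_i'(r)$ is $0$, $1$ or $2$. Bounding the maximum by a sum, we see that $\E W$ is at most the largest possible number of patterns $(\chi_i(r),\chi'_i(r))_{i\le n}$ as $r$ varies.

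Choose one $r$ for each pattern. For small $\eta>0$, the polynomials $|x^*M_iy|^2-\alpha^2-\eta$ and $|x^*M'_iy|^2-\alpha^2-\eta$ are nonzero at the chosen points, and their signs record the patterns. They have degree at most $4$ in $4m$ real variables, so Warren's theorem gives $\E W\le(8en/m)^{4m}$. Using $\log(ea)\le a$ with $a=n\beta/(192m)$, and then (\ref{eq-sum}), we get
$$\log\E W\le4m\left(\frac{n\beta}{192m}+\log\frac{1536}\beta\right)
\le\frac{n\beta}{48}+44m\log\frac2\beta\le\frac{n\beta}{24}.$$
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sum}]
Condition on values of $M_0,\ldots,M_n$ for which the conclusion of Lemma \ref{lem-count} holds. Then $M$ is Gaussian of type $T$. For each admissible pair, the variances of the real and imaginary parts of $x^*My$ add up to $\frac1n\sum_{i=1}^n|x^*M_iy|^2>\alpha^2\beta/2$. One of the two parts therefore has standard deviation greater than $\alpha\sqrt\beta/2$. The first absolute moment of a normal variable is at least $\sqrt{2/\pi}$ times its standard deviation, so $\mu_T(M)>\alpha\sqrt\beta/3$ for the conditional law. Theorem \ref{thm-main} bounds the conditional probability by $3600\,\varepsilon$, and the result follows.
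\end{proof}

Let us check that this contains the bound of \cite[Theorem 1.8]{Nie}, in the form
$$\Prob\left(\sigma_m(M)\le\frac{\varepsilon^2\alpha^2\beta}{m^3s}\right)\le3600\left(\varepsilon+\Prob(\sigma_1(M)>s)\right)+e^{-n\beta/24}\qquad(s>0).$$
We may assume $\varepsilon\le1$. If $s\ge\alpha\sqrt\beta$, the threshold is at most that of Theorem \ref{thm-sum}. If $s<\alpha\sqrt\beta$, then under the conditioning above, $\sigma_1(M)>s$ has probability at least $\Prob(g_1>2)>\frac1{50}$, so the right side is at least $1$.

For positive semidefinite $M_i$ and $x=y$, Lemma \ref{lem-count} also gives $\sigma_m(\frac1n\sum_{i=1}^n M_i)>\alpha\beta/2$ with probability at least $1-e^{-n\beta/24}$. This is \cite[Theorem 1.1]{Nie}.

\section{Proof of Theorem \ref{thm-lc}}

Only Lemma \ref{lem-gauss} needs a substitute.

\begin{lemma}\label{lem-lc}
Let $M$ be log-concave and let $M'$ be an independent copy. Then, for all $u\in\R^m$,
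$$\E\,\Phi_u(M,M'-M)\le16\pi m^3 .$$
\end{lemma}

\begin{proof}
Let $\rho$ be the density of $M$ on an affine space of dimension $N\le2m^2$. If $N=0$ then $M'=M$, so assume $N\ge1$. Put $\ell(X):=\log(\sup\rho/\rho(X))$. We first recall the proof of the known entropy bound $\E\,\ell(M')\le N$ (see \cite{BM}). For $0<\theta<1$ and any $Y$ in the affine space,
$$\theta^{-N}=\int\rho(\theta X+(1-\theta)Y)\,dX\ge\rho(Y)^{1-\theta}\int\rho(X)^\theta\,dX .$$
Taking the supremum over $Y$ shows that $\rho$ is bounded and that
$$\theta^{-N}\ge\E\,e^{(1-\theta)\ell(M')}\ge1+(1-\theta)\,\E\,\ell(M').$$
The entropy bound follows as $\theta\to1$.

Now use polar coordinates $M=M'+r\Theta$ centered at $M'$, and condition on $M'$ and $\Theta$. Write $\ell=\ell(M')$. The radius has a density $p(r)$ proportional to $r^{N-1}\rho(M'+r\Theta)$. For $0<\theta<1$, log-concavity and $e^{\theta-1}\ge\theta$ give
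$$\rho(M'+\theta r\Theta)\ge\rho(M')^{1-\theta}\rho(M'+r\Theta)^\theta
\ge e^{-(1-\theta)\ell}\rho(M'+r\Theta)\ge\theta^{\ell}\rho(M'+r\Theta).$$
Thus $p(\theta r)\ge\theta^{N-1+\ell}p(r)$, and for every $r>0$,
$$1\ge r\int_0^1p(\theta r)\,d\theta\ge\frac{r\,p(r)}{N+\ell}.$$
By Lemma \ref{lem-line},
$$\E\left(\Phi_u(M,M'-M)\mid M',\Theta\right)=\int_0^\infty\Phi_u(M'+r\Theta,\Theta)\,r\,p(r)\,dr\le4\pi m\,(N+\ell).$$
The expectation of the right side is at most $8\pi mN\le16\pi m^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lc}]
Log-concavity is preserved by scaling and by adding $\delta I$. So the proof of Theorem \ref{thm-main} applies with Lemma \ref{lem-lc} in place of Lemma \ref{lem-gauss}. Since $64\pi m^3+2\le204m^3$, the right side of (\ref{eq-goal}) becomes $4080\,m^{7/2}\,t$.
\end{proof}

\end{document}
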